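# Nearly sharp linear rates for the least squares solution of AXB = C with row-column-column data over finite-rate networks

Claude

*Autonomous unpublished manuscript*

Dear editor,

The equation $AXB=C$, with unknown $X\in\mathbb R^{p\times q}$ and $A\in\mathbb R^{m\times p}$, underlies the computation of generalized inverses. Its distributed version has a difficulty that is absent from row-partitioned systems $Ax=c$: the coefficients of a single scalar equation may belong to different agents.

Zeng et al. [1] gave exponentially convergent flows for this problem. For row-column-column (RCC) data with $\operatorname{rank}A=p$ and $\operatorname{rank}B=q$, Cheng et al. [2, Theorem 2] obtained a discrete-time algorithm with convergence factor $1-\alpha|\sigma_1|$, which depends on the data and the graph. Huang et al. [3] reduced the number of exchanged variables by using double-layered networks. Accelerated methods such as [4] weaken the dependence on the condition number but do not remove it. All these algorithms exchange real numbers.

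Finite-bit solvers were developed in [5–7], and tree packings for computing sums were studied in [8, 9]. These works concern sums of local terms. They do not determine the cost of the product $A^{\rm T}CB^{\rm T}$, whose factors are held by different agents.

This letter studies the best convergence factor $2^{-1/T^*}$ for RCC data on a fixed, known, connected network whose links carry finitely many bits per round. There are three contributions.

- First, we give algorithms that converge linearly for all $A,B,C$, without rank conditions or bounds on the data. Their asymptotic factors are explicit and do not depend on the entries of the matrices.
- Second, when the dimensions permit the rank conditions of [2], we prove a converse for every algorithm and almost all data. It determines $T^*$ within a factor $O(\log n)$ for all block sizes and all networks of $n$ agents. On trees it does so up to an additive term independent of $m$.
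- Third, if $p\le q$ and every agent holds at least $p$ rows of $A$ and $q$ columns of $B$, then exactly $T^*=p(m+2q)/\tau$, where $\tau$ is the strength of the network.

*Graph theory.* Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with integer edge capacities $c_e\ge1$. Logarithms are to base 2.

**Assumption 1.** Any two agents are joined by a path in $\mathcal G$.

For $\emptyset\ne S\subsetneq\mathcal V$, put $\bar S=\mathcal V\setminus S$ and let $c(S)$ be the capacity of the cut $(S,\bar S)$. For a partition $\mathcal P$ of $\mathcal V$ into at least two nonempty parts, let $c(\mathcal P)$ be the total capacity of the edges joining different parts. The minimum cut and the strength are
$$\lambda=\min_S c(S),\qquad \tau=\min_{\mathcal P}\frac{c(\mathcal P)}{|\mathcal P|-1}.$$
We have $\lambda/2\le\tau\le\lambda$ and $\tau\ge\min_ec_e$. On a tree, $\tau=\lambda$. Two known results will be used.

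**(G1)** (Tutte and Nash-Williams [10].) If $\tau=J_0/w$ with positive integers $J_0,w$, there is a list of $J_0$ spanning trees in which each edge $e$ occurs at most $wc_e$ times.

A decomposition tree is a tree with leaf set $\mathcal V$. Its internal nodes are mapped to agents, and each of its edges $a$ is mapped to a path of $\mathcal G$ between the images of its ends. Deleting $a$ splits the leaves into $S_a$ and $\bar S_a$.

**(G2)** (Räcke [11].) There is an absolute constant $c_0$ such that every such network has decomposition trees $\mathcal T_1,\dots,\mathcal T_J$ with
$$\frac1J\sum_{h=1}^J\ \sum_{a\in\mathcal T_h:\ e\in{\rm path}(a)}c(S_a)\le c_0\,c_e\log n\qquad(e\in\mathcal E).$$
Here the convex weights of [11] have been approximated by rationals and replaced by repetitions.

*Problem formulation.* We seek a minimizer of $\|AXB-C\|_{\rm F}$, where $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times r}$ and $C\in\mathbb R^{m\times r}$. Equivalently,
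$$GXK=F,\qquad G=A^{\rm T}A,\quad K=BB^{\rm T},\quad F=A^{\rm T}CB^{\rm T}.\tag{1}$$
In the RCC structure, agent $i$ holds a block $A_{{\rm h}i}$ of $m_i$ rows of $A$. It also holds blocks $B_{{\rm v}i},C_{{\rm v}i}$ of $r_i$ corresponding columns of $B$ and $C$.

In each round, edge $e$ carries at most $c_e$ bits in its two directions together. The division between the directions follows a schedule that does not depend on the data. The messages of agent $i$ and its estimate $X_{i,t}$ after round $t$ are Borel functions of its data and the bits it has received. The graph, capacities and block sizes are known to all agents. Local computation is exact and unrestricted.

An algorithm has *cost* $T$ if, for every $(A,B,C)$, there is a solution $X^*$ of (1) such that
$$\varepsilon_t:=\max_i\|X_{i,t}-X^*\|_{\rm F}\le2^{-t/T+o(t)}.\tag{2}$$
The term $o(t)$ may depend on the data. Thus $T$ counts rounds per bit of accuracy, and $\varepsilon_t=O(\gamma^t)$ for every $\gamma>2^{-1/T}$. Let $T^*$ be the infimum of all costs.

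Write $s=\min\{p,q\}$, $m(S)=\sum_{i\in S}m_i$ and $r(S)=\sum_{i\in S}r_i$. The traffic that the product $F$ forces across a cut will turn out to be
$$W(S)=m(\bar S)\min\{s,r(S)\}+m(S)\min\{s,r(\bar S)\}.$$
Accordingly, set
$$\Psi=\max_S\frac{W(S)}{c(S)},\qquad\Phi=\max\Big\{\Psi,\frac{pq}{\lambda}\Big\}.$$

Our algorithms run in phases $k=1,2,\dots$ and move scalars through *channels*. A sum channel has several sources and one receiver. A broadcast channel has one source and any set of receivers. Source $i$ has a signal $v_{i,k}$ and a register $\hat v_{i,k}$, with $\hat v_{i,0}=0$.

In phase $k$, the agents find the least integer $\sigma\in[-k^2,k^2]$ with $\max_i|v_{i,k}-\hat v_{i,k-1}|<2^\sigma$. Each source then sets
$$z_i={\rm trunc}\big(2^{b-\sigma}(v_{i,k}-\hat v_{i,k-1})\big),\qquad\hat v_{i,k}=\hat v_{i,k-1}+2^{\sigma-b}z_i,\tag{3}$$
where trunc rounds toward zero. If no such $\sigma$ exists, then $z_i=0$ and the registers are unchanged. The integer $\sum_iz_i$ is delivered exactly, so the receivers know $\sum_i\hat v_{i,k}$.

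A channel is *fine* if $b=k$ and *coarse* if $b=3$. Arrays are sent entrywise, and symmetric matrices by their upper triangles.

Put $H=K\otimes G$ and $f={\rm vec}(F)$. Each phase begins with a *preparation step*, for which Appendix C gives several constructions. It supplies agent $i$ with approximations $H_{i,k},f_{i,k}$ of fixed shares $H_i,f_i$, where $\sum_iH_i=H$ and $\sum_if_i=f$.

All agents hold the same iterate $x_{k-1}$, with $x_0=0$. Writing $\Delta_l=x_l-x_{l-1}$, they complete the phase as follows.

1. Coarse sum channels with signals $H_{i,k}$ give agent 1 the matrix $\hat H_k=\sum_i\hat H_{i,k}$. It forms $P_k$ by inverting the eigenvalues of $\hat H_k$ above $2^{-k}$ and replacing the others by zero.
2. Fine sum channels to agent 1 carry the signals
$$v_{i,k}=f_{i,k}-H_{i,k}x_{k-1}+\sum_{l<k}\hat H_{i,l}\Delta_l.\tag{4}$$
Agent 1 computes $g_k=\sum_i\hat v_{i,k}-\sum_{l<k}\hat H_l\Delta_l$.
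3. Agent 1 sets $y_k=P_kg_k$ if $\|P_kg_k\|\le4^k$, and $y_k=0$ otherwise. Fine broadcast channels to all agents carry the signal $x_{k-1}+y_k$. Their register is $x_k$.

At any time, ${\rm vec}(X_{i,t})$ is the iterate of the last completed phase.

**Theorem 1.** Under Assumption 1, for arbitrary dimensions and block sizes, there are algorithms satisfying (2) for all $A,B,C$ with the following costs.

(a) On every network, $T=\big(2pq+\min\{mp,\ mq+q(q+1)\}\big)/\tau\le(ms+3pq)/\tau$.

(b) On every tree, $T=\Psi+6pq/\lambda$.

(c) On every network, $T=c_1\Phi\log n$, where $c_1$ is an absolute constant.

**Remark 1.** The algorithm of [2] sends $2(m+p)q$ real numbers in each direction of each edge per round. Allow only one bit in place of each real number, so that $c_e=4(m+p)q$. For $m\ge p$, as in [2], part (a) gives $T\le1/2$. The asymptotic convergence factor is then at most $1/4$ on every connected graph, for data of any rank and conditioning.

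This gain has a price. Our algorithms need the whole graph and a schedule that varies in time, and agent 1 diagonalizes a matrix of order $pq$ in each phase. The transient still depends on the data.

For the converse, define
$$N(\mathcal P)=(|\mathcal P|-2)pq+\sum_{S\in\mathcal P}\Big[m(\bar S)\min\{s,r(S)\}+\min\{p,m(S)\}\min\{q,r(S)\}\Big],$$
$$T_-=\max\Big\{\frac{pq}{\lambda},\ \max_{\mathcal P}\frac{N(\mathcal P)}{c(\mathcal P)}\Big\}.$$

**Theorem 2.** Let Assumption 1 hold, with $m\ge p$ and $r\ge q$. For every algorithm and Lebesgue-almost every $(A,B,C)$, the error from the unique least squares solution satisfies
$$\limsup_{t\to\infty}\varepsilon_t^{1/t}\ge2^{-1/T_-}.$$
This remains true if all agents know $B$.

Combining the two theorems gives the main result.

**Theorem 3.** Let Assumption 1 hold, with $m\ge p$ and $r\ge q$.

(i) For all block sizes, $\Phi\le T^*\le c_1\Phi\log n$.

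(ii) If $\mathcal G$ is a tree, then $\Psi\le T^*\le\Psi+6pq/\lambda$ for all block sizes.

(iii) If $r_i\ge s$ for all $i$, then $ms\le\tau T^*\le ms+3pq$.

(iv) Suppose that $m_i\ge p$ and $r_i\ge q$ for all $i$. If $p\le q$, then
$$T^*=\frac{p(m+2q)}{\tau},$$
and this cost is attained. If $p>q$, then $q(m+2p)\le\tau T^*\le q(m+2p+q+1)$, and the ratio of these bounds is at most $1+1/(n+2)$.

**Remark 2.** The best rate is not determined by the strength and the dimensions. Take $n$ even, unit capacities, $p=q=n$, $r_i=1$ and $m_i=m/n$. Both the star and the path have $\tau=\lambda=1$. By (ii), as $m\to\infty$,
$$T^*\sim2m(n-1)/n\ \text{ on the star},\qquad T^*\sim mn/2\ \text{ on the path}.$$
In both cases $T^*$ is unbounded although the number of unknowns is fixed.

One could instead apply the solvers of [6, 7] to the additive model of [2], which has $(m+p)q$ unknowns. Their bounds per link and per bit of accuracy are at least of that order and also contain the logarithm of a condition number. On the star above, Theorem 1 saves a factor of order $q$ for large $m$ and removes that logarithm.

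**Remark 3.** Several ingredients come from earlier work. Steps 1–3 are iterative refinement with differential quantization [5], quantized preconditioners [6, 7] and gradual learning of the Hessian [12]. Summation over packed trees appears in [8, 9], and the routing in Appendix C has the rent-or-buy form of [13]. Measuring communication by the rank of a bilinear interaction goes back to Abelson [14]. Lemma 4 is a continuous analogue of the inner product argument of [15]; a different bound for real inner products is in [7]. Shearer's inequality is applied to link messages in [16]. The contribution here is the cost of the product $F$ on a network, and a converse in which this cost adds to the cost of summation.

*Conclusion.* Least squares solutions of $AXB=C$ with RCC data can be computed over finite-rate links at an explicit asymptotic linear rate that depends on neither rank nor conditioning. For $m\ge p$ and $r\ge q$, we determined the optimal cost within a factor $O(\log n)$, and exactly when $p\le q$, $m_i\ge p$ and $r_i\ge q$. We have not closed the logarithmic gap for small blocks on general graphs, or the small gap for $p>q$.

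## Appendix A. Channels

In Appendixes A–C, implied constants may depend on the data, dimensions and network, but not on $k$.

Call a sequence *fast* if its norm is at most $2^{-k^2/2+O(k)}$. The symbol $\phi_k$ denotes a fast sequence, possibly different at each occurrence. Fastness is preserved by finite sums, shifts of the index, tail sums and multiplication by $2^{O(k)}$. Moreover,
$$0\le\omega_k\le O(2^{-k})\,\omega_{k-1}+\phi_k\ \text{ for large }k\quad\Longrightarrow\quad(\omega_k)\text{ is fast}.\tag{A1}$$
Indeed, $\omega'_k=2^{k^2/2}\omega_k$ satisfies $\omega'_k\le O(1)\omega'_{k-1}+2^{O(k)}$.

**Lemma 1.** If the signals of a channel are bounded by $2^{O(k)}$, then for large $k$
$$\max_i|v_{i,k}-\hat v_{i,k}|\le2^{1-b}\max_i|v_{i,k}-\hat v_{i,k-1}|+2^{-k^2}.\tag{A2}$$
If $v_{i,k}-v_i$ is fast for each source, then $\hat v_{i,k}-v_i$ is fast for a fine channel and is $O(4^{-k})$ for a coarse channel.

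*Proof.* By (3), $\hat v_{i,k}$ lies between $\hat v_{i,k-1}$ and $v_{i,k}$. The registers are therefore bounded by $2^{O(k)}$, and $\sigma$ exists for large $k$. The left side of (A2) is at most $2^{\sigma-b}$, and minimality of $\sigma$ gives (A2).

Under the last hypothesis, the left side $d_k$ satisfies $d_k\le2^{1-b}d_{k-1}+\phi_k$. For $b=k$, apply (A1). For $b=3$, multiply by $4^k$ and sum. ∎

A *routine* is a fixed sequence of $D$ transmissions. Each sends one word over one edge, computed from the sender's input and the words it has already received. Its *congestion* is the maximum over $e$ of the number of words on $e$ divided by $c_e$.

**Lemma 2.** If a routine has congestion at most $\rho$, then $L$ separate instances with $\beta$-bit words can be completed in $(L+D)\lceil\rho\beta\rceil$ rounds. Consequently, phase $k$ of a fine channel takes at most $k/\tau+O(\sqrt k)$ rounds. A coarse channel takes $O(1+\log k)$ rounds.

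*Proof.* Let instance $j$ make its $a$th transmission in time slot $j+a-1$. Each slot contains at most one copy of each transmission, so it fits into $\lceil\rho\beta\rceil$ rounds.

The exponent $\sigma$ is found by taking a maximum along a spanning tree and announcing it. This takes $O(1+\log k)$ rounds. For a coarse channel, delivery of $\sum_iz_i$ takes $O(1)$ more.

For a fine channel, split the nonnegative integers $z_i+2^k$ into $\sqrt k+O(1)$ digits of $\lceil\sqrt k\rceil$ bits. Sum or broadcast each digit position separately. All partial sums fit into words of $\sqrt k+O(1)$ bits, and the digit sums determine $\sum_iz_i$.

Handling $J_0$ digit positions, one on each tree of (G1), is a routine of congestion at most $w$. The number of rounds is thus at most
$$(\sqrt k/J_0+O(1))(w\sqrt k+O(1))=k/\tau+O(\sqrt k).\qquad∎$$

All these schedules are independent of the data.

## Appendix B. Convergence of the iteration

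**Lemma 3.** Suppose that $H_{i,k}$ is symmetric and that $H_{i,k}-H_i$ and $f_{i,k}-f_i$ are fast. Suppose also that the preparation step of phase $k$ takes at most $T_0k+o(k)$ rounds. Then steps 1–3 give an algorithm of cost $T_0+2pq/\tau$.

*Proof.* The matrix $H$ is positive semidefinite, and $f\in{\rm range}(H)$ because (1) is solvable. Lemma 1 gives $\hat H_{i,k}=H_i+O(4^{-k})$.

By Weyl's inequality, for large $k$ the threshold $2^{-k}$ separates the eigenvalues of $\hat H_k$ that tend to zero from the others. Hence $P_k=\chi(\hat H_k)$ for a fixed Lipschitz function $\chi$ that vanishes near zero and equals $1/x$ near the positive eigenvalues of $H$. Such a function is Lipschitz on symmetric matrices in the Frobenius norm. Therefore, with $H^+$ the pseudoinverse,
$$P_k=H^++O(4^{-k}).\tag{B1}$$

Rounding toward zero gives $\|\Delta_k\|\le\|y_k\|\le4^k$, so $\|x_{k-1}\|\le4^k/3$. All signals are thus bounded by $2^{O(k)}$. From (4),
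$$v_{i,k}-v_{i,k-1}=(\hat H_{i,k-1}-H_i)\Delta_{k-1}+\phi_k.$$
Let $\delta_k=\max_i\|v_{i,k}-\hat v_{i,k}\|$ for the signals (4). By (A2), for large $k$,
$$\delta_k\le O(2^{-k})\big(\delta_{k-1}+4^{-k}\|\Delta_{k-1}\|\big)+\phi_k.\tag{B2}$$
Since $4^{-k}\|\Delta_{k-1}\|\le1$, the sequence $\delta_k$ is bounded.

Put $e_k=H^+(f-Hx_k)$. Then $g_k=He_{k-1}+O(\delta_k)+\phi_k$ and $H^+He_{k-1}=e_{k-1}$. By (B1),
$$P_kg_k=e_{k-1}+O\big(4^{-k}\|e_{k-1}\|+\delta_k\big)+\phi_k.$$
As $\|e_{k-1}\|\le\|H^+f\|+4^k/3$, we get $\|P_kg_k\|\le4^k/3+O(1)$. Thus $y_k=P_kg_k$ for all large $k$.

Applying (A2) to step 3 gives $\|\Delta_k-y_k\|\le O(2^{-k})\|y_k\|+\phi_k$. Since $e_k=H^+H(e_{k-1}-\Delta_k)$, it follows that
$$\|e_k\|\le\|e_{k-1}-\Delta_k\|\le O\big(2^{-k}\|e_{k-1}\|+\delta_k\big)+\phi_k.\tag{B3}$$
In particular, $\|\Delta_k\|\le O(\|e_{k-1}\|+\delta_k)+\phi_k$. Together with (B2) and (B3), this shows that
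$$\omega_k=\|e_k\|+\delta_k+2^{-k}\|\Delta_k\|$$
satisfies the hypothesis of (A1). Hence $\Delta_k$ and $e_k$ are fast. The iterates converge to some $x^*$ with $Hx^*=f$, and $x_k-x^*$ is fast.

Steps 2 and 3 use $2pq$ fine channels. By Lemma 2, phase $k$ takes at most $Tk+o(k)$ rounds, where $T=T_0+2pq/\tau$. After $t$ rounds, the number $k$ of completed phases therefore satisfies $k^2/2\ge t/T-o(t)$. This proves (2). ∎

## Appendix C. Proof of Theorem 1

It suffices to construct preparation steps for Lemma 3. Put $G_i=A_{{\rm h}i}^{\rm T}A_{{\rm h}i}$ and $K_i=B_{{\rm v}i}B_{{\rm v}i}^{\rm T}$. By Lemma 1, fine channels preserve fast approximation errors. So do polynomial maps.

**Part (a).** We use the cheaper of two constructions.

In the first, broadcast $A$ through $mp$ fine channels. Agent $i$ substitutes the received approximation of $A$ into
$$H_i=K_i\otimes(A^{\rm T}A),\qquad f_i={\rm vec}(A^{\rm T}C_{{\rm v}i}B_{{\rm v}i}^{\rm T}).$$

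In the second, $mq$ fine sum channels deliver each row of $CB^{\rm T}=\sum_jC_{{\rm v}j}B_{{\rm v}j}^{\rm T}$ to the owner of the same row of $A$. Another $q(q+1)$ fine channels sum $K=\sum_jK_j$ at agent 1 and broadcast it. Agent $i$ then approximates
$$H_i=K\otimes G_i,\qquad f_i={\rm vec}\big(A_{{\rm h}i}^{\rm T}(CB^{\rm T})_{{\rm h}i}\big).$$

Lemmas 2 and 3 give the stated cost. For the final inequality in (a), use the first construction if $p\le q$. If $p>q$, use the second and $q(q+1)\le pq$.

**The shares $H_i$ for (b) and (c).** Sum and broadcast the smaller of $G$ and $K$, using $s(s+1)\le2pq$ fine channels. Take $H_i=K_i\otimes G$ or $H_i=K\otimes G_i$ accordingly. Together with steps 1–3, this contributes at most $4pq/\tau$ to the cost. It remains to provide shares of $F$.

**Computing $F$ on a tree.** Consider a tree whose nodes include the agents. Write
$$F=\sum_{j=1}^mA_{j\cdot}^{\rm T}\Big(\sum_{l=1}^rC_{jl}B_{\cdot l}^{\rm T}\Big).$$
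For each row $j$, root the tree at its owner. Call an edge *light* if the set $S$ of agents below it has $r(S)\le s$, and *heavy* otherwise. Every edge above a heavy edge is heavy. The heavy edges and the root thus form a subtree, which we call the *core*.

Move each entry $C_{jl}$ and the column $B_{\cdot l}$ to the nearest core node, along light edges. Each core node $z$ forms the row $\beta_z=\sum C_{jl}B_{\cdot l}^{\rm T}$, summed over the columns assigned to it.

- If $p\le q$, broadcast $A_{j\cdot}$ over the core. Node $z$ adds $A_{j\cdot}^{\rm T}\beta_z$ to its share of $F$.
- If $p>q$, sum the rows $\beta_z$ over the core. The root adds $A_{j\cdot}^{\rm T}\sum_z\beta_z$ to its share.

The shares add up to $F$. Apart from entries of $B$, an edge above $S$ carries $\min\{s,r(S)\}$ numbers for row $j$.

The columns of $B$ need to cross an edge only once in each direction, whatever the number of rows. They leave $S$ only if $r(S)\le s$. In total, the edge separating $S$ from $\bar S$ carries at most
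$$W(S)+2sq\le W(S)+2pq\tag{C1}$$
numbers.

**Part (b).** Apply this scheme to $\mathcal G$. Carry each scalar by a fine channel confined to its path or core. In each phase, use as signals the values available at the start of that phase. This delays some inputs by one phase, which preserves fastness, and it lets all these channels run simultaneously.

Moving one digit of every channel is a routine of congestion at most $\Psi+2pq/\lambda$, by (C1). As in Lemma 2, all the channels together take at most $(\Psi+2pq/\lambda)k+O(\sqrt k)$ rounds. Since $\tau=\lambda$, the total cost is $\Psi+6pq/\lambda$.

**Part (c).** Apply the scheme to each decomposition tree of (G2), and then sum the shares at agent 1. A tree edge with cut $S$ carries at most $W(S)+3pq\le4\Phi c(S)$ numbers.

Let the agents simulate the tree nodes and forward words along the associated paths. Running the computation once on each of the $J$ trees is a routine on $\mathcal G$. By (G2), its congestion is at most $J\rho$, where $\rho=4c_0\Phi\log n$. The computation uses only additions and multiplications, so the $J$ trees can work modulo different primes.

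For a large integer $\ell$, truncate $2^\ell A$, $2^\ell B$ and $2^\ell C$ entrywise to integer matrices $\tilde A,\tilde B,\tilde C$. The matrix $\tilde F=\tilde A^{\rm T}\tilde C\tilde B^{\rm T}$ has entries $O(2^{3\ell})$, and $2^{-3\ell}\tilde F=F+O(2^{-\ell})$.

Set $\beta=\lceil2\log\ell\rceil$ and $L=\lceil4\ell/(J(\beta-1))\rceil$. By the prime number theorem, there are $JL$ distinct $\beta$-bit primes for all $\ell\ge\ell_0$, where $\ell_0$ does not depend on the data. Their product is at least $2^{4\ell}$. By Lemma 2, agent 1 obtains $\tilde F$ modulo all these primes in
$$(L+O(1))\lceil J\rho\beta\rceil=4\rho\ell+o(\ell)$$
rounds. It combines the residues by the Chinese remainder theorem and takes representatives of least absolute value. For all large $\ell$, the result is $\tilde F$.

Run this procedure successively for $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, allotting it $\lceil20\rho k\rceil$ rounds in phase $k$. The runs up to precision $\ell$ need $8\rho\ell+o(\ell)$ rounds. The first $k$ preparation steps provide at least $10\rho k^2$ rounds. For large $k$, a run with $k^2/2\le\ell<k^2$ has therefore finished.

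Agent 1 thus has a fast approximation of $f_1={\rm vec}(F)$, and we take $f_i=0$ for $i\ne1$. The total cost is at most $20\rho+4pq/\tau\le(80c_0+8)\Phi\log n$. ∎

## Appendix D. Proofs of Theorems 2 and 3

We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

**Lemma 4.** Let $u,v\in\mathbb R^d$ have a joint density bounded by $\rho_0$, and let $\xi,\zeta$ be real random variables. Suppose that $(u,\xi)$ and $(v,\zeta)$ are conditionally independent given a random vector $V$. If $0<\theta<1/8$ and
$$\Pr\big(|\langle u,v\rangle-\xi-\zeta|>\epsilon\big)\le\theta^3,$$
then
$$\mathsf I(V;u,v)\ge(1-8\theta)\Lambda-1,\qquad\Lambda=\log\frac{\theta^2}{16\rho_0(2\pi\epsilon)^d}.$$

*Proof.* We may assume that $\Lambda\ge0$ and that the information is finite. Given $V$, the pair $(u,v)$ then has a density, which factors as $\varphi(u)\psi(v)$.

By Markov's inequality, with probability at least $1-6\theta$ over $V$, the conditional probability of the exceptional event is at most $\theta^2/6$. Condition on such a value of $V$. Choose quantiles $\alpha,\beta$ with
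$$\Pr(\varphi(u)<\alpha)\le\theta\le\pi_1:=\Pr(\varphi(u)\le\alpha),$$
$$\Pr(\psi(v)<\beta)\le\theta\le\pi_2:=\Pr(\psi(v)\le\beta).$$
Define
$$R=\mathbb E\Big[\mathbf 1_{\varphi(u)\le\alpha}\mathbf 1_{\psi(v)\le\beta}\,e^{{\rm i}(\langle u,v\rangle-\xi-\zeta)/\epsilon}\Big].$$
Since $\cos1>1/2$,
$${\rm Re}\,R\ge\frac{\pi_1\pi_2}2-\frac32\cdot\frac{\theta^2}6\ge\frac{\pi_1\pi_2}4.$$

By conditional independence, $R=\iint\tilde\varphi(x)\tilde\psi(y)e^{{\rm i}\langle x,y\rangle/\epsilon}\,dx\,dy$, where
$$\tilde\varphi(x)=\varphi(x)\mathbf 1_{\varphi(x)\le\alpha}\,\mathbb E[e^{-{\rm i}\xi/\epsilon}\mid u=x]$$
and $\tilde\psi$ is defined in the same way. We have $\|\tilde\varphi\|_2^2\le\alpha\pi_1$ and $\|\tilde\psi\|_2^2\le\beta\pi_2$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$|R|\le(2\pi\epsilon)^{d/2}\sqrt{\alpha\beta\pi_1\pi_2}.$$
Hence $\alpha\beta\ge\theta^2/(16(2\pi\epsilon)^d)$.

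The information density between $V$ and $(u,v)$ is at least $\log(\varphi(u)\psi(v)/\rho_0)$. It is therefore at least $\Lambda$ with overall probability at least $1-8\theta$. Its negative part has expectation at most $\max_{0<x\le1}x\log(1/x)<1$. Taking expectations proves the lemma. ∎

**Proof of Theorem 2.** Let $A_S,B_S,C_S$ collect the blocks held by the agents of $S$. Fix $B$ with $\operatorname{rank}B_S=\min\{q,r(S)\}$ for all $S\subseteq\mathcal V$. This holds for almost every $B$. Let $\mathcal O$ be the open set of pairs $(A,C)$ with $\operatorname{rank}A_S=\min\{p,m(S)\}$ for all $S\subseteq\mathcal V$. It has full measure, and $X^*=G^{-1}FK^{-1}$ on $\mathcal O$.

Suppose that, for some $E>0$ and $t_0$, the set
$$\Omega=\{(A,C)\in\mathcal O:\ \varepsilon_t\le2^{-Et}\text{ for all }t\ge t_0\}$$
has positive measure. We shall prove $ET_-\le1$. A countable union over $t_0$ and rational $E>1/T_-$, followed by Fubini's theorem in $B$, then gives the result.

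Fix $0<\eta<2^{-10}$. By the Lebesgue density theorem, there is a closed axis-parallel cube $\mathcal Q\subset\mathcal O$ in which $\Omega$ has relative measure at least $1-\eta$. Draw $(A,C)$ uniformly from $\mathcal Q$, so that all entries are independent.

For $t\ge t_0$, put $\ell=Et$ and $\epsilon=2^{-\ell}$. We write $x\gtrsim y$ for $x\ge y-\kappa\eta^{1/3}\ell-O(1)$. Here $\kappa$ depends only on $n$ and the dimensions. Constants in $O(\cdot)$ may depend on $B$, $\eta$ and $\mathcal Q$, but not on $t$.

For a cut $S$, let $D_S=(A_S,C_S)$, and let $M_S$ consist of all bits crossing the cut in the first $t$ rounds. The event $M_S=\mu$ says that each side, on receiving the incoming bits of $\mu$, produces the outgoing bits of $\mu$. It is thus a product event, and
$$D_S\text{ and }D_{\bar S}\text{ are conditionally independent given }M_S.\tag{D1}$$

*Step 1: the messages on a cut determine the solution.* Take $i\in S$ and $j\in\bar S$. The estimates $X_{i,t}$ and $X_{j,t}$ are independent given $M_S$, and they differ by more than $2\epsilon$ with probability at most $\eta$.

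For each value of $M_S$, fix a value of $X_{j,t}$ for which the conditional probability of this event is at most its average. This defines a function $\hat X_S$ of $M_S$ alone with $\Pr(\|\hat X_S-X_{i,t}\|_{\rm F}>2\epsilon)\le\eta$. Consequently,
$$\Pr\big(\|\hat X_S-X^*\|_{\rm F}>3\epsilon\big)\le2\eta.\tag{D2}$$

Let $Z=\lfloor X^*/\epsilon\rfloor$, taken entrywise. It has at most $2^{pq\ell+O(1)}$ values. Outside the event in (D2), $M_S$ confines it to $O(1)$ values. Conditioning on the indicator of that event yields
$$\mathsf H(Z\mid M_S)\le2\eta pq\ell+O(1).\tag{D3}$$

Split $C_S$ into $C'_S$, consisting of the rows whose indices are owned by $S$, and the remaining rows $C''_S$. Let $Y_S$ be all entries of $(A,C)$ outside $C'_S$. Given $Y_S$, the solution is an affine function of $C'_S$ with linear part
$$C'\mapsto G^{-1}A_S^{\rm T}C'B_S^{\rm T}K^{-1}.$$
This map has constant rank $d_S=\min\{p,m(S)\}\min\{q,r(S)\}$ on $\mathcal Q$. By compactness, its nonzero singular values are bounded away from zero. Each value of $Z$ therefore has conditional probability $O(\epsilon^{d_S})$. The same argument applies with $\mathcal V$ in place of $S$. Thus
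$$\mathsf H(Z\mid Y_S)\gtrsim d_S\ell,\qquad\mathsf H(Z\mid A)\gtrsim pq\ell.\tag{D4}$$
In particular,
$$c(S)t\ge\mathsf H(M_S)\ge\mathsf H(Z)-\mathsf H(Z\mid M_S)\gtrsim pq\ell.\tag{D5}$$

*Step 2: the information on one cut.* Define
$$\iota_S=\mathsf I(M_S;A_{\bar S},C_S\mid A_S)=\mathsf I(M_S;A_{\bar S},C''_S\mid A_S)+\mathsf I(M_S;C'_S\mid A,C''_S).\tag{D6}$$
For the last term, independence of the entries and (D1) give
$$\begin{aligned}\mathsf I(M_S;C'_S\mid A,C''_S)&\ge\mathsf I(C'_S;M_S,A_S,C''_S)=\mathsf I(C'_S;M_S,Y_S)\\&=\mathsf H(M_S\mid Y_S)\ge\mathsf H(Z\mid Y_S)-\mathsf H(Z\mid M_S)\gtrsim d_S\ell.\end{aligned}$$

For the other term, put $h=\min\{s,r(S)\}$ and $d=m(\bar S)h$. We show that it is $\gtrsim d\ell$, and may assume $d>0$.

Choose linearly independent rows $j_1,\dots,j_h$ of $B_S$, and define $\mathcal L(U)=\sum_{a=1}^hU_{a,j_a}$ for $U\in\mathbb R^{p\times q}$. Let $u\in\mathbb R^d$ stack the first $h$ columns of $A_{\bar S}$. Let $v\in\mathbb R^d$ stack columns $j_1,\dots,j_h$ of $C''_SB_S^{\rm T}$. These vectors are independent. Each is a surjective linear image of a vector uniform on a cube, so their joint density is bounded.

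Equation (1) reads
$$GX^*K=A_{\bar S}^{\rm T}C''_SB_S^{\rm T}+A_S^{\rm T}C'_SB_S^{\rm T}+A^{\rm T}C_{\bar S}B_{\bar S}^{\rm T}.$$
Apply $\mathcal L$ and use (D2). With probability at least $1-2\eta$, we get $\langle u,v\rangle=\xi+\zeta+O(\epsilon)$, where
$$\xi=\mathcal L\big(G\hat X_SK-A^{\rm T}C_{\bar S}B_{\bar S}^{\rm T}\big),\qquad\zeta=-\mathcal L\big(A_S^{\rm T}C'_SB_S^{\rm T}\big).$$

Take $V=(M_S,A_S)$. The pair $(u,\xi)$ is a function of $(V,D_{\bar S})$, and $(v,\zeta)$ is a function of $D_S$. By (D1), they are independent given $V$. Lemma 4 with $\theta=(2\eta)^{1/3}$ gives
$$\mathsf I(M_S;A_{\bar S},C''_S\mid A_S)=\mathsf I(V;A_{\bar S},C''_S)\ge\mathsf I(V;u,v)\gtrsim d\ell.$$
Therefore
$$\iota_S\gtrsim\big(m(\bar S)\min\{s,r(S)\}+d_S\big)\ell.\tag{D7}$$

*Step 3: summation over a partition.* Fix $\mathcal P$, and let $M$ consist of all bits sent between different parts in the first $t$ rounds. All sums below range over $S\in\mathcal P$.

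Given $D_S$, the variable $M_S$ is determined by the bits entering $S$. Each bit of $M$ enters exactly one part, so
$$c(\mathcal P)t\ge\sum\mathsf H(M_S\mid D_S).\tag{D8}$$

Put $o_S=\mathsf I(M_S;C_S\mid A)$. Independence of the entries gives $\mathsf I(M_S;C_S\mid A_S)\le o_S$. The chain rule gives $\mathsf H(M_S\mid A_S)=\iota_S-o_S+\mathsf H(M_S\mid A)$. Hence
$$\mathsf H(M_S\mid D_S)\ge\iota_S+\mathsf H(M_S\mid A)-2o_S.\tag{D9}$$
Since the blocks $C_S$ are independent given $A$,
$$\sum o_S\le\sum\mathsf I(M;C_S\mid A)\le\mathsf I(M;C\mid A)\le\mathsf H(M\mid A).\tag{D10}$$

Shearer's inequality [17] states that, if a family of subvectors covers every coordinate of a discrete random vector twice, then their entropies sum to at least twice its entropy. Each bit of $M$ belongs to exactly two of the $M_S$. Conditionally on $(A,Z)$, this gives
$$\sum\mathsf H(M_S\mid A,Z)\ge2\mathsf H(M\mid A,Z)\ge2\mathsf H(M\mid A)-2\mathsf H(Z\mid A).\tag{D11}$$
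Finally,
$$\mathsf H(M_S\mid A)\ge\mathsf H(M_S\mid A,Z)+\mathsf H(Z\mid A)-\mathsf H(Z\mid M_S).\tag{D12}$$

When (D8)–(D12) are combined, the terms $\mathsf H(M\mid A)$ cancel. Using (D3), (D4) and (D7), we obtain
$$c(\mathcal P)t\ge\sum\iota_S+(|\mathcal P|-2)\mathsf H(Z\mid A)-\sum\mathsf H(Z\mid M_S)\gtrsim N(\mathcal P)\ell.$$
Divide this inequality and (D5) by $t$. Let $t\to\infty$ and then $\eta\to0$. The result is $EN(\mathcal P)\le c(\mathcal P)$ for every $\mathcal P$, and $Epq\le\lambda$. Hence $ET_-\le1$. ∎

**Proof of Theorem 3.** All upper bounds follow from Theorem 1, and Theorem 2 gives $T^*\ge T_-$.

Since $N(\{S,\bar S\})\ge W(S)$, we have $T_-\ge\Phi$. This proves (i) and (ii).

If $r_i\ge s$ for all $i$, then $N(\mathcal P)\ge s\sum_{S\in\mathcal P}m(\bar S)=(|\mathcal P|-1)ms$. This proves (iii).

Under the hypotheses of (iv), $N(\mathcal P)=(|\mathcal P|-1)(ms+2pq)$, so $T_-\ge(ms+2pq)/\tau$. For $p\le q$, this equals the cost in Theorem 1(a). For $p>q$, the ratio of the stated bounds is $1+(q+1)/(m+2p)$. It is at most $1+1/(n+2)$ because $q+1\le p$ and $m\ge np$. ∎
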